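\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}

\title{On the Last Iterate Lower Bound for Momentum Methods:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
SGD with Momentum (SGDM) is usually run with a constant momentum factor, and its last iterate is returned. Li, Liu, and Orabona showed that this is suboptimal on convex Lipschitz functions: with the standard stepsizes, the error of the $T$-th iterate can be $\Omega(\frac{\ln T}{\sqrt{T}})$. Their proof tunes a function to the algorithm and then follows each coordinate of each iterate. In this paper, we prove their lower bound from one inner product computation, using a function that depends on neither the momentum nor the stepsizes. The argument adapts a construction of de Feo for strongly convex SGD. It gives the stated constant $\frac14$, which is optimal and which the original function does not attain. It also covers all non-increasing stepsizes and removes the momentum factor from the leading term. A direct proof of the companion upper bound for increasing momentum is included.
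\end{abstract}

\section{Introduction}

Momentum is a standard addition to Stochastic Gradient Descent (SGD) in machine learning. A common form of it, which we call SGDM, moves along a running average of the subgradients:
\begin{equation}
\label{eq:sgdm}
\bm_t = \beta \bm_{t-1} + (1-\beta)\bg_t, \quad \bx_{t+1} = \bx_t - \eta_t \bm_t,
\end{equation}
where $\bm_0=0$ and $0\leq\beta<1$.

One might hope that averaging the subgradients removes the logarithmic factor from the error of the last iterate, as averaging the iterates does. The main lower bound of \citet[Theorem~1]{LiLO22} says that it does not. For stepsizes $\eta_t = c\, t^{-\alpha}$ with $0\leq\alpha\leq\frac12$, it asserts that a noiseless run $\bz_t$ of SGDM on a convex $L$-Lipschitz function on $\R^T$, started at a minimizer, can end with
\begin{equation}
\label{eq:target}
f(\bz_T)-f^\star \geq \frac{L^2(1-\beta)^2 c\ln T}{4T^{\alpha}}~.
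\end{equation}
Most of their proof goes into checking that a prescribed sequence of vectors is a valid sequence of subgradients. For this, every coordinate of the iterates must stay positive once it has been touched. This takes a function tuned to $\alpha$ and $\beta$, two inductions, an estimate on partial sums of the stepsizes, and a separate case for $\alpha=0$.

In this paper, we avoid all of these steps. To validate the run, we only use that \emph{each iterate is a nonnegative combination of the past negative subgradients}. Our function is a maximum of linear functions whose $t$-th piece is active at each of the first $t-1$ negative subgradients. That piece is then active at all their nonnegative combinations, whatever the momentum and the stepsizes are.

The change of function is also needed to obtain \eqref{eq:target} as stated. The last display in the proof of \citet{LiLO22} drops a factor $\frac18$, and for their function the constant $\frac14$ fails. We prove \eqref{eq:target} with the constant $\frac14$ for our function. In Appendix~\ref{sec:original}, the same argument gives the constant $\frac1{32}$ for theirs.

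Section~\ref{sec:rel} reviews earlier proofs and Section~\ref{sec:set} fixes the notation. The whole proof of the lower bound is in Section~\ref{sec:lower}. Section~\ref{sec:ftrl}, which is independent of it, treats the companion upper bound, and Section~\ref{sec:conc} closes with a question.

\section{Related Work}
\label{sec:rel}

\textbf{Lower Bounds by Tracking Coordinates} \citet{HarveyLPR19} prove the $\Omega(\ln T/\sqrt{T})$ lower bound without momentum, matching the upper bound of \citet{ShamirZ13}. They use a maximum of linear functions whose pieces are revealed one per step, a format that we keep, and they compute the coordinates of the iterates. \citet{LiLO22} extend this computation to SGDM, and \citet{KornowskiS26} extend it to general stepsizes without momentum. We know of no other proof of the lower bound for SGDM.

\textbf{Lower Bounds by Inner Products} \citet{ZamaniG25} find the exact worst case of the subgradient method with a constant stepsize. Their instance is defined through a nonlinear recursion, and the inner product of two of its subgradients depends only on the earlier one. \citet{BerettaCCP26} specify hard instances in fixed dimension by their Gram matrices.

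The closest work to ours is by \citet{deFeo26}, on strongly convex SGD without momentum. That paper adds to a quadratic a maximum of linear functions with gradients $\be_i-\frac{1}{2k}\sum_{j>i}\be_j$, where $k$ is the number of coordinates after $i$. It observes that the negative of each such vector lies in the cone where any later piece is active, and uses the convexity of these cones to validate the run. We use the same mechanism: our Claim~\ref{clm:active} is the counterpart of equation (2.9) there and is proved in the same way. What we add is the application to momentum and a different choice of vectors. Those of \citet{deFeo26} have squared norm up to $\frac54$, so rescaling them would give the constant $\frac15$. We instead average a coordinate vector with a row of the classical Helmert matrix~\citep{Lancaster65}, which makes the Lipschitz bound immediate and gives $\frac14$.

\textbf{Last Iterate Upper Bounds} \citet{NesterovS15} obtain the rate $O(1/\sqrt{T})$ for the last iterate by averaging both the points and the subgradients. \citet{LiLO22} analyze a stochastic and adaptive version by combining the online-to-batch conversion of \citet{Cutkosky19} with the regret bound of Follow-The-Regularized-Leader (FTRL). Section~\ref{sec:ftrl} merges these known arguments into one computation, and we claim no new idea there.

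\section{Problem Set-up}
\label{sec:set}

\paragraph{Notation}
Bold letters are vectors, $\be_i$ is the $i$-th coordinate vector, and $\|\cdot\|$ is the Euclidean norm. Products, quotients, powers, and inequalities of vectors act on each coordinate. We write $\E_t$ for the expectation given everything that precedes the draw of $\bg_t$.

\paragraph{Setting}
The goal is to minimize a convex function $f:\R^d\to\R$ with infimum $f^\star$, without constraints or projections. At $\bx_t$, the algorithm receives a vector $\bg_t$ with $\E_t[\bg_t]\in\partial f(\bx_t)$. The lower bound uses no noise: a \emph{run} of SGDM is a sequence that satisfies \eqref{eq:sgdm} with $\bg_t\in\partial f(\bx_t)$.

We need two elementary facts about a maximum of linear functions $f(\bx)=\max_j\langle\bh_j,\bx\rangle$. First, $f$ is sublinear, that is, $f(\sum_i w_i\by_i)\leq\sum_i w_i f(\by_i)$ when all $w_i\geq0$. Second, if $\bh_j$ is \emph{active} at $\bx$, meaning that $f(\bx)=\langle\bh_j,\bx\rangle$, then $\bh_j\in\partial f(\bx)$.

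\section{Lower bound for SGDM}
\label{sec:lower}

Fix $L>0$ and an integer $T\geq1$. In $\R^T$, let $\bu_T=0$ and, for $1\leq i<T$, let
\[
\bu_i = q_i\sum_{j=i+1}^T(\be_i-\be_j), \quad q_i=\frac{1}{\sqrt{(T-i)(T-i+1)}}~.
\]
The factor $q_i$ makes $\bu_i$ a unit vector, and it increases with $i$. Our function is
\begin{equation}
\label{eq:f}
f(\bx)=\max\{0,\langle\bh_1,\bx\rangle,\dots,\langle\bh_T,\bx\rangle\}, \quad \bh_i=\frac{L}{2}(\be_i+\bu_i)~.
\end{equation}
It is convex, it is $L$-Lipschitz because $\|\bh_i\|\leq L$, and $f^\star=f(0)=0$.

\begin{claim}
\label{clm:active}
For $1\leq i<t\leq T$, we have $f(-\bh_i)=\langle\bh_t,-\bh_i\rangle=\frac{L^2}{4}q_i$.
\end{claim}
\begin{proof}
The vector $\bh_t$ is supported on the coordinates $t,\dots,T$, and its entries sum to $\frac{L}{2}$. On each of these coordinates, $-\bh_i$ equals $\frac{L}{2}q_i$. Hence, $\langle\bh_t,-\bh_i\rangle=\frac{L^2}{4}q_i$ for every $t>i$. The other pieces of $f$ are smaller at $-\bh_i$: their values are $0$, $-\|\bh_i\|^2$, and, by the formula just proved, $\frac{L^2}{4}q_j$ for $j<i$.
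\end{proof}

\begin{theorem}[Lower bound of SGDM]
\label{thm:lower}
Let $\beta\in[0,1)$ and $\eta_1\geq\dots\geq\eta_T>0$. On the function \eqref{eq:f}, SGDM has a run $\bz_t$ that starts at the minimizer $\bz_1=0$ and satisfies
\[
f(\bz_T)-f^\star\geq\frac{L^2(1-\beta)\,\eta_T\ln T}{4}~.
\]
In particular, \eqref{eq:target} holds for $\eta_t=c\,t^{-\alpha}$ with any $c>0$ and $\alpha\geq0$.
\end{theorem}
\begin{proof}
Let $\bz_t$ be given by \eqref{eq:sgdm} with $\bz_1=0$ and $\bg_t=\bh_t$, that is,
\[
\bz_t=-\sum_{i<t}w_{t,i}\bh_i, \quad w_{t,i}=(1-\beta)\sum_{k=i}^{t-1}\eta_k\beta^{k-i}\geq(1-\beta)\eta_i>0~.
\]
By sublinearity and Claim~\ref{clm:active}, for every $t\leq T$,
\begin{equation}
\label{eq:sandwich}
f(\bz_t)\leq\sum_{i<t}w_{t,i}f(-\bh_i)=\langle\bh_t,\bz_t\rangle\leq f(\bz_t)~.
\end{equation}
So $\bh_t$ is active at $\bz_t$, and the sequence is a run of SGDM. Taking $t=T$ in \eqref{eq:sandwich} gives
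\[
f(\bz_T)=\frac{L^2}{4}\sum_{i<T}w_{T,i}\,q_i\geq\frac{L^2(1-\beta)\eta_T}{4}\sum_{i<T}q_i~.
\]
Finally, by the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:log}
\sum_{i<T}q_i=\sum_{k=1}^{T-1}\left(\int_k^{k+1}\frac{dx}{x^2}\right)^{1/2}\geq\sum_{k=1}^{T-1}\int_k^{k+1}\frac{dx}{x}=\ln T~.
\end{equation}
Since $f^\star=0$ and $1-\beta\geq(1-\beta)^2$, both statements follow.
\end{proof}

The oracle does not need to know the algorithm or the time. For $j<t$, the piece $\bh_j$ is not active at $-\bh_j$ and $w_{t,j}>0$, so it is not active at $\bz_t$. Thus, the run is produced by the usual rule that returns the active $\bh_j$ of least index.

The constant $\frac14$ cannot be increased. For $\beta=0$, a constant stepsize $\eta$, and $T\geq2$, every run started at a minimizer of a convex $L$-Lipschitz function has error at most $L^2\eta\,(1+\frac14\ln(T-1))$ at time $T$ \citep[Theorem~3.4 and Lemma~3.2, with $R\to0$]{ZamaniG25}. On the other hand, the factor $1-\beta$ appears only because we kept a single term of each weight. Keeping all the terms shows that constant momentum does not even reduce the coefficient of $\ln T$.

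\begin{cor}
\label{cor:beta}
The run in Theorem~\ref{thm:lower} also satisfies $f(\bz_T)-f^\star\geq\frac14L^2\eta_T\ln\big((1-\beta)T\big)$.
\end{cor}
\begin{proof}
We have $w_{T,T-k}\geq\eta_T(1-\beta^k)$ and $q_{T-k}\leq\frac1k$ for $1\leq k<T$. So, by \eqref{eq:log},
\[
\sum_{i<T}w_{T,i}\,q_i\geq\eta_T\left(\ln T-\sum_{k=1}^{\infty}\frac{\beta^k}{k}\right)=\eta_T\ln\big((1-\beta)T\big)~. \qedhere
\]
\end{proof}

\section{FTRL-based SGDM}
\label{sec:ftrl}

To escape the lower bound, \citet{LiLO22} increase the momentum over time and shrink the iterates toward $\bx_1$. Fix weights $\alpha_t\geq0$ with $\alpha_1>0$, and let $A_t=\sum_{i=1}^t\alpha_i$, so that $A_0=0$. Let $\bgamma_0\geq\bgamma_1\geq\cdots$ be positive vectors, where $\bgamma_t$ may depend on $\bg_1,\dots,\bg_t$. Starting from $\bm_0=0$, their Algorithm~1 is
\begin{equation}
\label{eq:ftrl}
A_t\bm_t=A_{t-1}\bm_{t-1}+\alpha_t\bg_t, \quad
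A_{t+1}\bx_{t+1}=A_t\bx_t+\alpha_{t+1}(\bx_1-A_t\bgamma_t\bm_t)~.
\end{equation}

\subsection{Convergence Rate}

Taking $\by$ to be a minimizer in the next statement gives their Theorem~2, with the right-hand side halved.

\begin{theorem}
\label{thm:upper}
For every $\by\in\R^d$, the iterates \eqref{eq:ftrl} satisfy
\[
\E[f(\bx_T)]-f(\by)\leq\frac{1}{2A_T}\E\left[\left\|\frac{\bx_1-\by}{\sqrt{\bgamma_{T-1}}}\right\|^2+\sum_{t=1}^T\langle\bgamma_{t-1},\alpha_t^2\bg_t^2\rangle\right]~.
\]
\end{theorem}

For example, if $\E\|\bg_t\|^2\leq G^2$, $\alpha_t=1$, and $\bgamma_{t-1}=\frac{c}{G\sqrt{t}}\mathbf{1}$, the bound is at most $\frac{G}{\sqrt{T}}\big(\frac{\|\bx_1-\by\|^2}{2c}+c\big)$.

\subsection{Proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Translate so that $\bx_1=0$, and set $\bx_0=0$, $\Delta_t=f(\bx_t)-f(\by)$, and $\bs_t=A_t\bm_t=\sum_{i\leq t}\alpha_i\bg_i$. The subgradient inequality at $\bx_t$, applied toward $\bx_{t-1}$ and toward $\by$, and then \eqref{eq:ftrl}, give
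\begin{align*}
A_t\Delta_t-A_{t-1}\Delta_{t-1}
&\leq\langle\E_t[\bg_t],A_{t-1}(\bx_t-\bx_{t-1})+\alpha_t(\bx_t-\by)\rangle\\
&=-\E_t\langle\alpha_t\bg_t,\by+\bgamma_{t-1}\bs_{t-1}\rangle~.
\end{align*}
We may assume that the claimed bound is finite. The last inner product is then integrable, by Cauchy--Schwarz and the monotonicity of $\bgamma_t$. Sum over $t$, take expectations, and use $-2\alpha_t\bg_t\bs_{t-1}=\alpha_t^2\bg_t^2+\bs_{t-1}^2-\bs_t^2$ to get
\[
A_T\E[\Delta_T]\leq\E\left[-\langle\bs_T,\by\rangle+\frac12\sum_{t=1}^T\langle\bgamma_{t-1},\bs_{t-1}^2-\bs_t^2\rangle+\frac12\sum_{t=1}^T\langle\bgamma_{t-1},\alpha_t^2\bg_t^2\rangle\right]~.
\]
Since $\bgamma_t$ is non-increasing and $\bs_0=0$, the first two terms add up to at most
\[
-\langle\bs_T,\by\rangle-\frac12\langle\bgamma_{T-1},\bs_T^2\rangle\leq\frac12\left\|\frac{\by}{\sqrt{\bgamma_{T-1}}}\right\|^2~. \qedhere
\]
\end{proof}

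\section{Conclusion}
\label{sec:conc}

We have derived the logarithmic lower bound for the last iterate of SGDM from one inner product and sublinearity. For each horizon, a single function is hard for all constant momentum factors and all non-increasing stepsizes. With a constant stepsize and a start at a minimizer, the leading term in Corollary~\ref{cor:beta} is exact for $\beta=0$. We leave open whether it is exact for every fixed $\beta<1$.

\appendix

\section{The Original Function}
\label{sec:original}

Nothing above depends on this appendix. Let $\eta_t=c\,t^{-\alpha}$ with $0\leq\alpha\leq\frac12$, and let $\kappa=\frac{L(1-\beta)}{8}$. With the convention $\be_{T+1}=0$, the function used in the proof of \citet{LiLO22} is
\[
F(\bx)=\max_{1\leq i\leq T+1}\langle\bv_i,\bx\rangle, \quad
\bv_i=\sum_{k<i}a_k\be_k-b_i\be_i, \quad
a_k=\frac{\kappa}{T-k+1}, \quad b_i=\frac{L\,i^\alpha}{2T^\alpha}~.
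\]
Its minimum over $\R^T$ is $F(0)=0$. Indeed, if the first $T$ pieces are negative at $\bx$, then $x_1,\dots,x_T$ are positive in turn, and so is the last piece. For $i<t$, we have
\[
\langle\bv_t,-\bv_i\rangle=p_i, \quad\text{where}\quad p_i=a_ib_i-\sum_{k<i}a_k^2\leq\frac{L^2}{16}~.
\]

\paragraph{The constant $\frac14$ fails for $F$}
Take $T=2$ and $\beta=0$. Every run from the origin has $\bz_2=-c\,\bg_1$ with $\bg_1$ in the convex hull of the $\bv_i$. Hence, $F(\bz_2)\leq\frac{cL^2}{16}<\frac{cL^2\ln2}{4\cdot2^\alpha}$.

\paragraph{The constant $\frac1{32}$ holds for $F$}
Fix $i<T$ and write $n=T-i+1$. By concavity, $b_i+n(b_{i+1}-b_i)\geq b_{T+1}>\kappa$, so
\[
p_{i+1}-p_i=\kappa\,\frac{b_i+n(b_{i+1}-b_i)}{n(n-1)}-\frac{\kappa^2}{n^2}>0~.
\]
Also, $\sum_{k<i}a_k^2\leq\kappa^2(\frac1n-\frac1T)=a_i\kappa\frac{i-1}{T}\leq\frac14a_ib_i$, so $p_i\geq\frac34a_ib_i>0$. As in Claim~\ref{clm:active}, it follows that $F(-\bv_i)=\langle\bv_t,-\bv_i\rangle=p_i$ for all $t>i$. Therefore \eqref{eq:sandwich} holds for $F$ and the $\bv_i$, and the choice $\bg_t=\bv_t$ gives a run from the origin with
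\[
F(\bz_T)=\sum_{i<T}w_{T,i}\,p_i
\geq\frac{3(1-\beta)}{4}\sum_{i<T}\eta_ia_ib_i
=\frac{3L^2(1-\beta)^2c}{64T^\alpha}\sum_{n=2}^T\frac1n
\geq\frac{L^2(1-\beta)^2c\ln T}{32T^\alpha}~,
\]
where the last step uses $\frac1n\geq\frac{2}{3\sqrt{n(n-1)}}$ for $n\geq2$, together with \eqref{eq:log}.

\end{document}
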